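# Winding Number Statistics for Chiral Random Matrices: The Sharp Threshold for Gaussianity in the Unitary Two-Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The winding number of the Gaussian two-matrix model in class AIII is known to become normally distributed for large matrix dimension $N$ when the model is smooth and has no multicritical points. We determine how far this result extends. Unless the winding number is deterministic, it is asymptotically Gaussian with variance of order $\sqrt N$ whenever the hopping amplitudes at distance $n$ are $\mathcal O(|n|^{-5/2})$. No geometric assumption is needed. If this bound is relaxed by any factor tending to infinity, there is a single model whose rescaled winding number has every infinitely divisible law as a limit point. We also find the exact decay required for each moment of order at least four, and the optimal variance exponent for decay exponents between $2$ and $5/2$. Finally, for hopping of finite range, one multicritical point can slow the decay of the skewness from $N^{-3/4}$ to a power arbitrarily close to $N^{-1/4}$, which is the worst possible.

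## I. INTRODUCTION

A gapped chain with chiral symmetry carries an integer invariant, the winding number of the determinant of the off-diagonal block of its Bloch Hamiltonian. The Fourier coefficients of this block are the hopping amplitudes between unit cells. Smoothness in the quasi-momentum is therefore a condition on the range of the hopping. The invariant remains meaningful when the hopping decays only like a power [1], so one may ask which decay its statistics requires.

Braun, Hahn, Waltner, Gat and Guhr computed the winding number distribution in a trigonometric model built from two Ginibre matrices [2]. Using the generating function of Ref. 3, Hahn, Kieburg, Gat and Guhr then treated general smooth coefficient functions [4]. They found Gaussian moments, a variance of order $\sqrt N$, and a skewness decaying like $N^{-3/4}$. They assumed that the pairs of parallel coefficient vectors form finitely many curves, and they excluded multicritical points, remarking that these might alter the scaling. Later works treat the mean in non-Gaussian models [5] and the Gaussian limit of a trigonometric model in class CII [6].

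The problem is also one about linear statistics of a determinantal process. For bounded test functions there is Soshnikov's central limit theorem [7]. Precise asymptotics are known for the cumulants of counts in smooth domains [8], for the variance in sets of finite perimeter [9] and, in the stationary setting, for the variance of bounded functions of bounded variation [10]. Radial power singularities are known to produce non-Gaussian limits [11]. The test function arising here is the index function of a plane curve. It can be unbounded even for a smooth curve, and these works do not determine which curves give a Gaussian limit.

We establish the optimal range of the three findings of Ref. 4 within the two-matrix model. The Gaussian law holds for hopping of size $\mathcal O(|n|^{-5/2})$, the moment of order $k\ge4$ converges for $\mathcal O(|n|^{-(k+1)/2})$, and neither bound can be relaxed by a diverging factor. Multicritical points of smooth models never affect the leading scaling, but they can change the exponent of the skewness. Our examples lie outside the hypotheses of Ref. 4 and do not contradict it.

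Section II sets up the problem and explains the origin of the exponent $5/2$. Section III contains the theorems, and Sec. IV the conclusions. All proofs are collected in Appendix A.

## II. CONCEPTS

Section II A recalls the model, Sec. II B rewrites the winding number as a sum over eigenvalues, and Sec. II C compares the relevant scales.

### A. Posing the Problem and Previous Results

The Hamiltonian is
$$
H(p)=\begin{bmatrix}0&K(p)\\K^\dagger(p)&0\end{bmatrix},\qquad K(p)=a(p)K_1+b(p)K_2, \tag{1}
$$
where $K_1,K_2$ are independent $N\times N$ complex Ginibre matrices. A *model* is a $2\pi$-periodic, nowhere vanishing vector $v(p)=(a(p),b(p))=\sum_n v_ne^{inp}$ that does not depend on $N$. It has *decay exponent* $\alpha$ if
$$
\|v_n\|=\mathcal O(|n|^{-\alpha}). \tag{2}
$$
We always take $\alpha>2$, so that $v$ is $C^1$. Smooth models have every decay exponent. The winding number is
$$
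W=\frac1{2\pi i}\int_0^{2\pi}dp\,\frac{d}{dp}\ln\det K(p). \tag{3}
$$

The local statistics in Ref. 4 is governed by $|\Delta|=|ab'-ba'|/\|v\|^2$. A *multicritical point* is a pair $(p,q)$ with $v(p)\parallel v(q)$ and $\Delta(p)=\Delta(q)=0$, where $p=q$ is allowed.

### B. The Index Function

The law of $K$ is invariant under $\mathrm{SU}(2)$ rotations of $v$. A $C^1$ curve cannot cover the Bloch sphere, so we may assume that $b$ has no zeros. Put
$$
\kappa=a/b,\qquad \rho(z)=(1+|z|^2)^{-1},\qquad d\mu=\rho^2\,d^2z/\pi .
$$
Then $|\Delta|=\rho(\kappa)|\kappa'|$. The *index function* $\nu(z)$ is the winding number of the curve $\kappa$ around $z$. It is defined almost everywhere and has compact support.

Let $z_1,\dots,z_N$ be the eigenvalues of $-K_1^{-1}K_2$ and write $T[f]=\sum_jf(z_j)$. Since $\det K=b^N\det K_1\prod_j(\kappa-z_j)$, we have almost surely
$$
W=N\,\mathrm{wind}(b)+T[\nu]. \tag{4}
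$$
By Krishnapur's theorem [12], the $z_j$ form a determinantal process, the spherical ensemble. Its kernel with respect to $\mu$ is that of an orthogonal projection $P$ of rank $N$,
$$
P(z,w)=N\sigma(z,w)^{N-1},\qquad \sigma=(1+zw^*)\sqrt{\rho(z)\rho(w)},\qquad |\sigma|^2=1-\rho(z)\rho(w)|z-w|^2 . \tag{5}
$$

We also need the signed multiplicity
$$
\theta(p)=\sum_{q:\ \kappa(q)=\kappa(p)}\operatorname{sign}\operatorname{Re}\,[\kappa'(p)^*\kappa'(q)], \tag{6}
$$
where $q$ runs over one period. The sum is finite for almost every $p$ with $\kappa'(p)\neq0$, as the proof of Lemma 2 shows.

### C. Scales

The following estimate serves only as motivation. A disc of radius $N^{-1/2}$ contains a fluctuating number of eigenvalues of order one. If $\kappa$ spirals $Q$ times around it, the disc contributes fluctuations of size $Q$ to $W$. These compete with the Gaussian part when $Q\sim N^{1/4}$.

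A spiral with varying angular velocity spreads over about $Q$ Fourier modes. Its coefficients at $|n|\sim Q$ then have size $N^{-1/2}Q^{-1/2}\sim Q^{-5/2}$. The main task is to show that no superposition of such spirals spoils the Gaussian law at this borderline decay.

## III. RESULTS

The first theorem removes the geometric assumptions of Ref. 4 and includes the borderline case.

**Theorem 1.** *Let the model have decay exponent $\alpha\ge5/2$. Then*
$$
\lim_{N\to\infty}\frac{\operatorname{Var}W}{\sqrt N}=I_2=\frac1{2\pi^{3/2}}\int_0^{2\pi}dp\,\theta(p)\,|\Delta(p)|<\infty . \tag{7}
$$
*If $I_2=0$, then $W$ is deterministic for every $N$. Otherwise $(W-\langle W\rangle)/(I_2\sqrt N)^{1/2}$ converges in distribution to a standard Gaussian, together with all moments of integer order $k\le2\alpha-1$.*

For $v=(\cos p,\sin p)$ we have $\theta=2$ and $|\Delta|=1$, which reproduces the value $I_2=2/\sqrt\pi$ of Refs. 2 and 4. For smooth models all moments converge, regardless of multicritical points.

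Both conditions on $\alpha$ are sharp.

**Theorem 2.** *Let $\omega_n>0$ be any sequence tending to infinity.*

*(a) There are numbers $B_N$ with $B_N/N^{1/4}\to\infty$ and a model with $\|v_n\|\le\omega_{|n|}|n|^{-5/2}$ for $n\ne0$, such that every infinitely divisible law is the limit of $(W-\langle W\rangle)/B_N$ along some subsequence.*

*(b) For every integer $k\ge4$ there is a model with $\|v_n\|\le\omega_{|n|}|n|^{-(k+1)/2}$ for $n\neq0$ and $\langle|W|^k\rangle=\infty$ for every $N$.*

A Poisson law is among the limits in (a). By the convergence of types theorem, no centering and rescaling makes this winding number converge to a non-degenerate Gaussian. Part (a) is an analogue of Doeblin's universal laws for sums of independent variables [13].

For $\alpha<5/2$ the exponent of the variance can change, and explicit models have non-Gaussian limits along the full sequence.

**Theorem 3.** *Let $2<\alpha<5/2$ and $\gamma_\alpha=2/(2\alpha-1)$.*

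*(a) Every model with decay exponent $\alpha$ satisfies $\operatorname{Var}W=\mathcal O(N^{\gamma_\alpha})$.*

*(b) Let $1/2<\gamma<\gamma_\alpha$, and choose $\beta$ with $\beta(1/\gamma-1/\gamma_\alpha)>\alpha-1$. Let $A\ge0$ be unimodal, smooth on $(0,2\pi]$, equal to $p^{\beta/\gamma}$ on $[0,1]$ and zero on $[2,2\pi]$. Then*
$$
K(p)=A(p)\exp(-2\pi i\,p^{-\beta})\,K_1+K_2 \tag{8}
$$
*has decay exponent $\alpha$, and*
$$
\frac{W-\langle W\rangle}{N^{\gamma/2}}\longrightarrow\sum_{j\ge1}\Big(G_j^{-\gamma/2}-\big\langle G_j^{-\gamma/2}\big\rangle\Big) \tag{9}
$$
*in distribution, with convergence of the variance. Here the $G_j$ are independent $\mathrm{Gamma}(j,1)$ variables.*

The law in (9) has a power tail. Chafaï, García-Zelada and Xu obtained it for the statistic $\sum_j|z_j|^{-\gamma}$ [11, Theorem 1.9]. What is new here is its realization as a winding number throughout the open range of exponents permitted by (a).

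Multicritical points do affect the third central moment $\mu_3=\langle(W-\langle W\rangle)^3\rangle$.

**Theorem 4.** *(a) If the model has decay exponent $\alpha\ge7/2$, then $\mu_3=\mathcal O(\sqrt N)$. If also $I_2>0$, the skewness is $\mathcal O(N^{-1/4})$.*

*(b) For an integer $m\ge1$, let*
$$
K(p)=\big[1-\cos p-i\sin p\,(1-\cos p)^m\big]K_1+K_2 . \tag{10}
$$
*Then $\mu_3=c_mN^{1/2-1/(2m+1)}[1+o(1)]$, so the skewness has exact order $N^{-1/4-1/(2m+1)}$. With $\tau=m+1/2$, the constant is*
$$
c_m=\frac{\tau\,8^{-1/(2\tau)}}{\pi(\tau+1)}\Big\langle(d_1+d_2)^{1+1/\tau}-d_1^{1+1/\tau}-d_2^{1+1/\tau}\Big\rangle>0, \tag{11}
$$
*where $d_1,d_2$ are the consecutive gaps between three independent real centered Gaussians of variance $1/4$.*

The model (10) has hopping range $m+1$. Its vectors $v(p)$ and $v(q)$ are parallel only for $p=q$, and its only multicritical point is $p=q=0$. Already at range two, $\mu_3$ grows like $N^{1/6}$, whereas it stays bounded in the setting of Ref. 4.

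## IV. CONCLUSIONS

In the unitary two-matrix model, the Gaussian law is guaranteed by the decay of the hopping alone, and the threshold is exactly $|n|^{-5/2}$. Beyond it, a few eigenvalues encircled many times can dominate the invariant. Multicritical points of smooth models leave the Gaussian law and the order of the variance intact, but they can produce new exponents for the skewness.

Our examples also limit any universality theorem for a larger class of Gaussian matrix fields. The positive statements are proved only for two matrices in class AIII. We leave open whether the same thresholds hold for more matrices or in the classes BDI and CII.

## APPENDIX A: DERIVATIONS

Throughout, $r=\alpha-1/2>3/2$ and $D_hf(z)=f(z+h)-f(z)$. Norms $\|\cdot\|_q$ refer to Lebesgue measure. Constants may depend on the model but not on $N$.

### 1. Level Crossings and the Index Function

We first check that $\kappa$ inherits the decay (2). By Wiener's lemma there is a trigonometric polynomial $c$ such that $u=1-bc$ satisfies $\sum|u_n|\le1/2$. Among $k$ indices with sum $n\neq 0$, one has modulus at least $|n|/k$. Hence $|(u^k)_n|\le Ck^{1+\alpha}2^{-k}|n|^{-\alpha}$. It follows that $1/b=c\sum_ku^k$ has decay exponent $\alpha$. The same observation handles the product with $a$.

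The next lemma is the key estimate. Counting level crossings by polynomial approximation is an idea of Yomdin [14]. The additional summation in Step 3 is what reaches the endpoint exponent $r$.

**Lemma 1.** *Let $x$ be real and periodic with $|x_n|\le C_0|n|^{-\alpha}$ for $n\ne0$, where $\alpha>2$. Let $M(t)$ be the number of solutions of $x(p)=t$ in one period. Then $\int M(t)^r\,dt\le C_\alpha C_0$.*

*Proof.* By scaling, take $C_0=1$. Put $y=x'$. Let $L\ge1$ be a power of two, let $y_L$ be the Fourier sum of $y$ over $|n|\le L$, and set $\varepsilon=L^{1-r}$.

*Step 1: alternations of $y$.* Define the seminorm $V(g)$ as the supremum of $(\sum_i|g(q_i')-g(q_i)|^2)^{1/2}$ over non-overlapping intervals $[q_i,q_i']\subset[0,2\pi]$. For real numbers, $(u-w)^2\le2\big|u|u|-w|w|\big|$. Therefore $V(g)^2\le4\|g\|_2\|g'\|_2$ for real $g$.

For $g=y_{2L}-y_L$, Parseval's identity gives $\|g\|_2\le CL^{1-r}$ and $\|g'\|_2\le CL^{2-r}$. Summing over dyadic blocks, which is possible because $r>3/2$, yields
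$$
V(y-y_L)^2\le CL^{3-2r}=CL\varepsilon^2 . \tag{A1}
$$

Suppose that $|y|>\varepsilon$ at points $p_1<\dots<p_J$ of $[0,2\pi]$, with alternating signs. The polynomial $y_L$ is monotone on all but at most $2L$ of the intervals $[p_1,p_3],[p_3,p_5],\dots$. Each of these is split in two by its middle point $p_{2i}$. The function $y$ rises by more than $2\varepsilon$ on one part and falls by more than $2\varepsilon$ on the other. Where $y_L$ is monotone, $y-y_L$ must therefore change by more than $2\varepsilon$ on one of the parts. By (A1), $J\le C_1L$, and we may take $C_1\ge1$.

*Step 2: crossings.* Choose an alternating sequence of maximal length. By maximality, we can cut $[0,2\pi]$ once between consecutive points so that on each piece either $y\ge-\varepsilon$ throughout or $y\le\varepsilon$ throughout. There are at most $C_1L$ pieces.

Almost every $t$ is a regular value of $x$, and its upward and downward crossings alternate. On each piece, all crossings in one of the two directions have $|y|\le\varepsilon$. Hence
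$$
M(t)\le C_1L+2\,\#\{p:\ x(p)=t,\ |y(p)|\le\varepsilon\}.
$$
The change of variables $t=x(p)$ gives
$$
\int(M-C_1L)_+\,dt\le2\int_0^{2\pi}|y|\,\mathbf 1\{L^{r-1}|y|\le1\}\,dp . \tag{A2}
$$

*Step 3: summation.* If $M\ge2C_1$, there is a dyadic $L$ with $2C_1L\le M<4C_1L$. Thus
$$
M^r\le CM+C\sum_{L\text{ dyadic}}L^{r-1}(M-C_1L)_+ .
$$
We integrate, using $\int M\,dt=\int|y|\,dp\le C$ and (A2). For each fixed $p$, the resulting sum $\sum_LL^{r-1}|y|\,\mathbf 1\{L^{r-1}|y|\le1\}$ is geometric with largest term at most one. It is therefore bounded uniformly in $p$. ∎

We now transfer this bound to $\nu$. Estimates of a related kind for the degree of Hölder maps are given in Ref. 15.

**Lemma 2.** *For decay exponent $\alpha>2$ we have $\nu\in L^{2r}$ and*
$$
\|D_h\nu\|_q^q\le C|h|\qquad(1\le q\le r). \tag{A3}
$$
*If $\alpha\ge5/2$, then $\int|\theta\kappa'|\,dp<\infty$, and for continuous $\phi$ and $u\in\mathbb C$,*
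$$
\lim_{\epsilon\downarrow0}\frac1\epsilon\int d^2z\,\phi\,|D_{\epsilon u}\nu|^2=\int_0^{2\pi}dp\,\phi(\kappa)\,\theta\,|\operatorname{Im}(u^*\kappa')| . \tag{A4}
$$

*Proof.* For $|e|=1$, let $M_e$ count the level crossings of $x_e=\operatorname{Im}(e^*\kappa)$. Lemma 1 bounds $\int M_e^r$ uniformly in $e$.

Let $t$ be a regular value of $x_e$. On the line $\operatorname{Im}(e^*z)=t$, the function $\nu$ is a compactly supported step function. Up to an overall sign, its jump at $z$ is $\sum_{\kappa(p)=z}\operatorname{sign}x_e'(p)$. Its total variation, and hence its supremum norm, is at most $M_e(t)$.

Using horizontal and vertical lines, we get $|\nu|^{2r}\le M_1(\operatorname{Im}z)^rM_i(-\operatorname{Re}z)^r$, which is integrable. For $h=|h|e$, the integral of $|D_h\nu|^q$ along the line is at most $|h|M_e(t)^q\le|h|M_e(t)^r$. This proves (A3).

For (A4) it suffices to take $u=e$. On each regular line the limit is the sum of the squared jumps, weighted by $\phi$. The function $CM_e^2$ is an integrable majorant because $r\ge2$. The limit in (A4) therefore equals
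$$
\int dt\sum_{z}\phi(z)\,(\text{jump at }z)^2=\int dt\sum_{p:\,x_e(p)=t}\phi(\kappa(p))\sum_{q:\,\kappa(q)=\kappa(p)}\operatorname{sign}[x_e'(p)x_e'(q)] . \tag{A5}
$$
Pairs with $\kappa(p)=\kappa(q)$ and linearly independent tangents are isolated, so they affect only countably many $t$. For every other regular $t$, each $\kappa'(q)$ is a nonzero real multiple of $\kappa'(p)$. The inner sum is then $\theta(p)$, and it has at most $M_e(t)$ terms. The substitution $t=x_e(p)$ gives (A4), as well as $\int|\theta x_e'|\,dp\le\int M_e^2\,dt$. Taking $e=1$ and $e=i$ proves the integrability of $\theta\kappa'$. ∎

### 2. Derivation of the Gaussian Law

Since $P$ is a projection, every real $f\in L^2(\mu)$ satisfies
$$
\operatorname{Var}T[f]=\|(1-P)fP\|_{\rm HS}^2=\frac{N^2}2\iint|f(z)-f(w)|^2|\sigma|^{2N-2}\,d\mu(z)\,d\mu(w). \tag{A6}
$$

Suppose that one of $z,w$ lies in a fixed compact set. Then (5) gives $|\sigma|\le\exp(-c\min\{|z-w|^2,1\})$. Hence, for compactly supported $f\in L^q$, the pairs with $|z-w|>1$ contribute an exponentially small amount to the integral below. Integrating the rest over $h=w-z$ shows that
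$$
\|D_hf\|_q^q\le C|h|^\lambda\quad\Longrightarrow\quad N^2\iint|f(z)-f(w)|^q|\sigma|^{N-1}\,d\mu\,d\mu=\mathcal O(N^{1-\lambda/2}). \tag{A7}
$$
For $q=2$ this bounds the variance.

*Proof of Theorem 1. Variance.* In (A6) take $f=\nu$, discard $|z-w|>1$, and put $w=z+u/\sqrt N$. Then
$$
\frac{\operatorname{Var}W}{\sqrt N}=\frac1{2\pi^2}\int_{|u|\le\sqrt N}d^2u\ \sqrt N\int d^2z\,|D_{u/\sqrt N}\nu|^2\rho(z)^2\rho(w)^2|\sigma|^{2N-2}+o(1).
$$
For fixed $u$, the weight converges to $\rho(z)^4e^{-\rho(z)^2|u|^2}$, uniformly on bounded sets. By (A3), the integrand in $u$ is dominated by $C|u|e^{-c|u|^2}$. Equation (7) now follows from (A4) and
$$
\int d^2u\,\rho^4e^{-\rho^2|u|^2}|\operatorname{Im}(u^*\kappa')|=\sqrt\pi\,\rho\,|\kappa'| .
$$
If $I_2=0$, then by (A5) there is a direction in which $\nu$ has no jumps on almost every line. Hence $\nu=0$ almost everywhere, and $W$ is deterministic.

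*Truncation.* Put $q=2r\ge4$. Since $\nu\in L^q$, we can choose $\delta_N\to0$ so slowly that, with $E_N=\delta_NN^{1/4}$,
$$
\delta_N^{-q}\int_{|\nu|>E_N}|\nu|^q\,d\mu\to0 .
$$
Write $\nu=f+g$ with $g=\nu\,\mathbf 1\{|\nu|>E_N\}$. For $1\le j\le q$,
$$
N\int|g|^j\,d\mu\le NE_N^{\,j-q}\int|g|^q\,d\mu=o(N^{j/4}).
$$
By Hadamard's inequality, the $l$-point function of the $z_j$ is at most $N^l$. Summing over the set partitions $\Pi$ of $\{1,\dots,k\}$, we get for $k\le q$
$$
\big\langle|T[g]|^k\big\rangle\le\sum_\Pi\prod_{S\in\Pi}N\int|g|^{|S|}\,d\mu=o(N^{k/4}). \tag{A8}
$$
In particular, $\operatorname{Var}T[f]/\sqrt N\to I_2$.

*Cumulants.* We use a standard argument [7, 16]. For $k\ge2$, the $k$th cumulant of $T[f]$ is
$$
\sum_{l=1}^k\frac{(-1)^{l-1}}l\sum_{\substack{k_1+\dots+k_l=k\\k_i\ge1}}\frac{k!}{k_1!\cdots k_l!}\operatorname{tr}\big(Pf^{k_1}P\cdots Pf^{k_l}P\big),
$$
and the coefficients sum to zero. Deleting one inner $P$ changes a trace by a term $\operatorname{tr}[Pf^i(1-P)f^jPR]$ with $\|R\|\le E_N^{k-i-j}$. By (A6),
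$$
\|(1-P)f^jP\|_{\rm HS}^2\le j^2E_N^{2j-2}\operatorname{Var}T[f].
$$
Every trace therefore differs from $\operatorname{tr}(Pf^kP)$ by at most $C_kE_N^{k-2}\operatorname{Var}T[f]$.

It follows that the cumulants of $N^{-1/4}T[f]$ of order $k\ge3$ are $\mathcal O(\delta_N^{k-2})$. All its central moments thus converge to those of a Gaussian of variance $I_2$. Equation (A8) and Minkowski's inequality complete the proof. ∎

### 3. Spirals and Non-Gaussian Limits

**Lemma 3.** *(i) Let $A\ge0$ be continuous and unimodal on an interval and vanish at its ends. Let $\varphi$ be real and continuous where $A>0$. For a point $z$ off the loop $Ae^{i\varphi}$ with $0<|z|<\max A$, write $\{A>|z|\}=(p_-,p_+)$. Then the index of the loop around $z$ differs from $[\varphi(p_+)-\varphi(p_-)]/2\pi$ by at most one.*

*(ii) Let $\chi\in C_c^\infty(\mathbb R)$, and let $\varphi$ be real and smooth with $\varphi''\ne0$ on a compact interval containing $\operatorname{supp}\chi$. For real $Q$ with $|Q|\ge1$,*
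$$
\Big|\int dp\,\chi\,e^{iQ\varphi-i\xi p}\Big|\le C|Q|^{-1/2}\min\{1,|Q/\xi|^\alpha\}. \tag{A9}
$$

*Proof.* (i) Put $\zeta=Ae^{i\varphi}$. Write $\zeta-z=\zeta(1-z/\zeta)$ on $[p_-,p_+]$, and $\zeta-z=-z(1-\zeta/z)$ on the rest of the loop. Each bracket has positive real part, so its argument changes by at most $\pi$.

(ii) Van der Corput's lemma [17] bounds $\int Be^{i\psi}$ over an interval by $C(\min|\psi''|)^{-1/2}(\|B\|_\infty+\|B'\|_1)$. Applied to the $j$th derivative of $\chi e^{iQ\varphi}$, it bounds the left side of (A9) by $C_j|Q|^{j-1/2}|\xi|^{-j}$. Take $j=0$ and an integer $j\ge\alpha$. ∎

Call $(\chi,\varphi)$ an *$m$-spiral* if the following holds. The function $\chi$ is a smooth unimodal bump with maximum $1$. The function $\varphi$ is a polynomial of degree two that is increasing on $\operatorname{supp}\chi$, grows by $2\pi$ across $\operatorname{supp}\chi$, and grows by at least $2\pi(1-1/m)$ across $\{\chi=1\}$. Such pairs exist inside every interval. By Lemma 3(i), the index function of $\chi e^{iQ\varphi}$ vanishes outside the unit disc and satisfies
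$$
|\nu-Q|\le|Q|/m+1\quad\text{almost everywhere inside it.} \tag{A10}
$$

*Proof of Theorem 2.* All models here have the form $v=(\kappa,1)$. By decreasing $\omega_n$, we may assume that it is nondecreasing and at most $n^{1/4}$. For $\alpha\ge5/2$ define
$$
\|\kappa\|_*=|\kappa_0|+\sup_{n\ne0}\frac{|n|^\alpha|\kappa_n|}{\omega_{|n|}},\qquad \eta(Q)=\sup_{n\ge1}\frac{\min\{1,(n/Q)^\alpha\}}{\omega_n}.
$$
This norm dominates the $C^1$ norm, and functions of finite norm have decay exponent $9/4$. The function $\eta$ decreases to zero. Equation (A9) gives
$$
\|\chi e^{iQ\varphi}\|_*\le C|Q|^{\alpha-1/2}\eta(|Q|). \tag{A11}
$$

*(a)* Take $\alpha=5/2$ and $B_N=N^{1/4}\eta(N^{1/4})^{-1/4}$. Let $X$ be the Banach space obtained by closing $C_c^\infty(0,2\pi)$ in the norm $\|\cdot\|_*$. Put $Y_N(\kappa)=(W-\langle W\rangle)/B_N$.

For fixed $N$, the law of $Y_N(\kappa)$ depends continuously on $\kappa\in X$. Indeed, almost surely no $z_j$ lies on a given curve, so $W$ is unchanged by sufficiently small uniform perturbations. By Green's formula the mean is $\frac N{2\pi}\int\rho(\kappa)\operatorname{Im}(\kappa^*\kappa')\,dp$, which is continuous in $C^1$.

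Consider the countably many laws $\Lambda$ of sums $\sum_{i=1}^dx_i(Z_i-\lambda_i)$, where the $Z_i$ are independent Poisson variables of means $\lambda_i$, and $x_i\ne0$, $\lambda_i>0$ are rational. These laws are dense among the infinitely divisible ones. To see this, recall that compound Poisson laws are dense [13] and discretize their jump distributions. The centering is undone by one more term with $\lambda\to0$ and $x\lambda$ converging.

Let $\operatorname{dist}$ be the Lévy metric. The sets
$$
U_{\Lambda,j}=\{\kappa\in X:\ \operatorname{dist}(Y_N(\kappa),\Lambda)<1/j\ \text{ for some }N\ge j\}
$$
are open. If they are dense, Baire's theorem gives a point in their intersection with $\|\kappa\|_*\le1$. This proves (a), because the set of limit points of a sequence is closed.

To prove density, fix $\Lambda$, a function $\kappa^0\in C_c^\infty(0,2\pi)$ and an integer $m$. For each type $i\le d$ choose $m$ discs of radius $\sqrt{\lambda_i/m}$, with all $dm$ discs at mutual distance at least $m$. Let the $l$th disc have center $c_l$, radius $R_l$ and type $i(l)$.

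Choose $dm$ disjoint intervals in $(0,2\pi)\setminus\operatorname{supp}\kappa^0$. In the $l$th, place an $m$-spiral $(\chi_l,\varphi_l)$ and a real smooth bump $\tilde\chi_l$ equal to one on $\operatorname{supp}\chi_l$. Set
$$
\kappa^{m,N}=\kappa^0+N^{-1/2}\sum_l\Big(c_l\tilde\chi_l+R_l\chi_l\exp\big[i\,x_{i(l)}B_N\varphi_l\big]\Big).
$$
For large $N$ we have $|x_i|B_N\ge N^{1/4}$, so (A11) gives
$$
\|\kappa^{m,N}-\kappa^0\|_*\le C_m\big[N^{-1/2}+\eta(N^{1/4})^{1/2}\big]\to0\qquad(N\to\infty).
$$

Each added loop runs from $0$ along a segment, performs a spiral, and returns along the same segment. The index functions of these loops add. Let $\hat Z_i$ count the points $\sqrt Nz_j$ in the discs of type $i$, so that $\langle\hat Z_i\rangle\le\lambda_i$. By (A10),
$$
Y_N(\kappa^{m,N})=Y_N(\kappa^0)+\sum_ix_i\big(\hat Z_i-\langle\hat Z_i\rangle\big)+\mathcal E,\qquad\langle|\mathcal E|\rangle\le C_\Lambda\Big(\frac1m+\frac1{B_N}\Big).
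$$
The first term tends to zero in mean square by Theorem 1.

As $N\to\infty$, the $k$-point function of the points $\sqrt Nz_j$ converges locally uniformly to
$$
\pi^{-k}\det\big[\exp(u_au_b^*-|u_a|^2/2-|u_b|^2/2)\big]_{a,b\le k}.
$$
The determinant lies in $[0,1]$, and its entries have modulus $e^{-|u_a-u_b|^2/2}$. The joint factorial moments of the $\hat Z_i$ are integrals of the $k$-point functions over the discs. Tuples with two points in the same disc have volume $\mathcal O(1/m)$. On all other tuples the determinant tends uniformly to one as $m\to\infty$. Hence, as $N\to\infty$ and then $m\to\infty$, the factorial moments tend to $\prod_i\lambda_i^{k_i}$, which are those of the $Z_i$.

For a sufficiently fast sequence $N(m)$, we therefore have both $\kappa^{m,N(m)}\to\kappa^0$ in $X$ and $Y_{N(m)}(\kappa^{m,N(m)})\to\Lambda$ in distribution. This proves density.

*(b)* Take $\alpha=(k+1)/2$ and $2$-spirals $(\chi_l,\varphi_l)$, $l\ge1$, with disjoint supports in $(0,2\pi)$. Put
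$$
\kappa=\sum_lQ_l^{-k/2}\chi_le^{iQ_l\varphi_l}.
$$
By (A11) we can choose $Q_l\ge4$ so large that the $l$th term has norm at most $2^{-l}$. By (A10) its index function $\nu_l$ is at least $Q_l/4$ on the disc $|z|<Q_l^{-k/2}$ and vanishes outside. Thus $\int\nu_l^k\,d\mu\ge c_k>0$ for every $l$. Since $\nu=\sum_l\nu_l\geq0$, we conclude that $\langle W^k\rangle\ge N\int\nu^k\,d\mu=\infty$. ∎

*Proof of Theorem 3. (a)* Here $r<2<2r$. Put $\lambda=2-2/r$, so that $2=\lambda r+(1-\lambda)2r$. Hölder's inequality and Lemma 2 give $\|D_h\nu\|_2^2\le C|h|^\lambda$. By (A7), the variance is $\mathcal O(N^{1/r})$, and $1/r=\gamma_\alpha$.

*(b)* Decompose the function $\kappa$ in (8) by a smooth dyadic partition of unity near $p=0$. Apart from one smooth term, the pieces are
$$
t^{\beta/\gamma}\,(\chi e^{iQ\varphi})(p/t),\qquad t=2^{-l},\quad Q=t^{-\beta},\quad\varphi(p)=-2\pi p^{-\beta},
$$
with a fixed $\chi$ supported in $[1/2,2]$. By (A9), the $n$th Fourier coefficient of such a piece is at most $Ct^{\beta(1/\gamma-r)+1-\alpha}|n|^{-\alpha}$. The exponent of $t$ is positive by assumption, so summation over $l$ proves (2).

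Lemma 3(i) gives $\nu(z)=|z|^{-\gamma}+\mathcal O(1)$. Set
$$
F(z)=\Phi\big(|z|^2\rho(z)\big),\qquad\Phi(t)=(t^{-\gamma/2}-2)_+ .
$$
The function $F$ has compact support, and its gradient is integrable because $\gamma<1$. The difference $\nu-F$ is bounded, so (A3) gives
$$
\|D_h(\nu-F)\|_2^2\le C\|D_h(\nu-F)\|_1\le C|h|.
$$
By (A7), $\operatorname{Var}T[\nu-F]=\mathcal O(\sqrt N)=o(N^\gamma)$. It remains to treat $T[F]$.

As in Ref. 11, we use Kostlan's theorem [18, Theorem 4.7.1]. It states here that the set $\{|z_j|^2\rho(z_j)\}$ has the law of a set of independent variables $t_j\sim\mathrm{Beta}(j,N+1-j)$. For each $j$ we may write $t_j=G_j/G$, where $G\sim\mathrm{Gamma}(N+1,1)$ is independent of $t_j$. For fixed $j$, this shows that $N^{-\gamma/2}\Phi(t_j)\to G_j^{-\gamma/2}$ in mean square, again because $\gamma<1$.

Conditioning on $t_j$, and using Jensen's inequality and the fact that $\Phi$ is a $1$-Lipschitz function of $t^{-\gamma/2}$, we find
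$$
\operatorname{Var}G_j^{-\gamma/2}\ge\langle G^{-\gamma/2}\rangle^2\operatorname{Var}t_j^{-\gamma/2}\ge(N+1)^{-\gamma}\operatorname{Var}\Phi(t_j).
$$
The left side equals $\Gamma(j-\gamma)/\Gamma(j)-[\Gamma(j-\gamma/2)/\Gamma(j)]^2=\mathcal O(j^{-1-\gamma})$. The tail of the sum over $j$ therefore has uniformly small normalized variance. This proves (9) and the convergence of the variance. ∎

### 4. The Third Moment at a Multicritical Point

The third cumulant is $\operatorname{tr}(\nu^3P)-3\operatorname{tr}(\nu^2P\nu P)+2\operatorname{tr}[(\nu P)^3]$. Using $P^2=P$ and cyclicity of the trace, we write it as
$$
\mu_3=\iiint\Theta\big(\nu(z_1),\nu(z_2),\nu(z_3)\big)\,P(z_1,z_2)P(z_2,z_3)P(z_3,z_1)\,d\mu^{\otimes3}, \tag{A12}
$$
$$
\Theta(f_1,f_2,f_3)=\frac13\sum_if_i^3-\frac12\sum_{i\ne j}f_i^2f_j+2f_1f_2f_3=\frac32\sum_i\Big(f_i-\frac{f_1+f_2+f_3}3\Big)^3 .
$$
The polynomial $\Theta$ vanishes when its arguments are equal, and it changes sign under $f_i\mapsto1-f_i$.

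*Proof of Theorem 4. (a)* We have $|\Theta|\le C(|f_1-f_2|^3+|f_1-f_3|^3)$. The Cauchy–Schwarz inequality gives $\int|P(z_2,z_3)P(z_3,z_1)|\,d\mu(z_3)\le N$. Since $r\ge3$, Eqs. (A3) and (A7) apply with $q=3$ and $\lambda=1$, and they give $\mu_3=\mathcal O(\sqrt N)$.

*(b)* The curve $\kappa$ in (10) runs once counterclockwise around
$$
\Omega=\{x+iy:\ 0<x<2,\ |y|<g(x)\},\qquad g(x)=x^\tau\sqrt{2-x}.
$$
Thus $\nu=\mathbf 1_\Omega$ and $I_2>0$. The boundary is smooth except for a cusp at $0$. Its curvature at abscissa $x$ is $\mathcal O(x^{-1/2})$, because $\tau\ge3/2$. Put $\ell=\ln N$, and let $\tilde{\mathcal O}$ denote bounds up to powers of $\ell$.

*Localization.* The integrand of (A12) vanishes unless one of the points lies in $\Omega$. Write $z_1=z$, $z_2=z+u/\sqrt N$ and $z_3=z+u'/\sqrt N$. By the decay of $|\sigma|$, restricting to $|u|,|u'|\le\ell$ costs less than any power of $1/N$. The remaining integrand vanishes unless $z$ is within $\ell/\sqrt N$ of $\partial\Omega$. This is a set of area $\tilde{\mathcal O}(N^{-1/2})$.

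Now expand the logarithm of the product of the three $\sigma$'s to second order. The purely holomorphic and antiholomorphic terms cancel around the cycle. The resulting relative error in the product of kernels is $\tilde{\mathcal O}(N^{-1/2})$. We obtain
$$
\mu_3=N\int d^2z\,S(z)+\tilde{\mathcal O}(1),
$$
$$
S(z)=\int_{|u|,|u'|\le\ell}d^2u\,d^2u'\,k_{\rho(z)}(u,u')\,\Theta\Big(\nu(z),\nu\big(z+\tfrac u{\sqrt N}\big),\nu\big(z+\tfrac{u'}{\sqrt N}\big)\Big),
$$
where $k_\rho(u,u')=(\rho^2/\pi)^3\exp[-\rho^2(|u|^2+|u'|^2-uu'^*)]$. The function $S$ is bounded. We split the integral at $\operatorname{Re}z=X_N=(\ell^2/\sqrt N)^{1/\tau}$. Note that $X_N$ exceeds $\ell/\sqrt N$ by a power of $N$.

*Away from the cusp.* Let $\operatorname{Re}z>X_N$. The two branches of the cusp are then separated by at least $c\ell^2/\sqrt N$, so only one smooth arc of $\partial\Omega$ enters $S(z)$. Use as coordinates the nearest boundary point $\zeta$ and the signed distance $t$, with $|t|\le\ell/\sqrt N$. Moving the cut to $\operatorname{Re}\zeta=X_N$ changes a set of area $\tilde{\mathcal O}(1/N)$.

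Replace $\Omega$ by its tangent half-plane at $\zeta$, replace $\rho(z)$ by $\rho(\zeta)$, and replace the Jacobian by one. The integrand changes by $\tilde{\mathcal O}((N\operatorname{Re}\zeta)^{-1/2})$. Since $x^{-1/2}$ is integrable along $\partial\Omega$, the total error in $\mu_3$ is $\tilde{\mathcal O}(1)$.

For the half-plane, the map $(t,u,u')\mapsto(-t,-u,-u')$ preserves $k_\rho$ and sends $\nu$ to $1-\nu$. The integral over $t$ therefore vanishes, and the whole region contributes $\tilde{\mathcal O}(1)$.

*Near the cusp.* The part of the support of $S$ with $\operatorname{Re}z\le0$ has area $\tilde{\mathcal O}(1/N)$, so it also contributes $\tilde{\mathcal O}(1)$. For $0<x=\operatorname{Re}z\le X_N$, replace $\Omega$ by the horizontal strip $|y|<g(x)$, and $\rho$ by one. This leaves $\nu(z)$ unchanged.

Extended by zero to $x<0$, the function $g$ has Lipschitz constant $\mathcal O(X_N^{\tau-1})$ on $(-\infty,2X_N]$. Moreover $\rho(z)=1+\mathcal O(X_N^2)$ in the relevant region. Thus $S$ changes by $\mathcal O(N^{-\delta})$ for some $\delta>0$, on a set of area $\tilde{\mathcal O}(X_N/\sqrt N)$. Removing the cutoffs on $u,u'$ is again negligible. Since $1/2-1/(2\tau)>0$, we arrive at
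$$
\mu_3=\sqrt N\int_0^{X_N}dx\,J\big(2\sqrt Ng(x)\big)+o\big(N^{1/2-1/(2\tau)}\big), \tag{A13}
$$
where, with $f=\mathbf 1_{[0,w]}$,
$$
J(w)=\int dy\int d^2u\,d^2u'\,k_1(u,u')\,\Theta\big(f(y),f(y+\operatorname{Im}u),f(y+\operatorname{Im}u')\big).
$$

*The strip integral.* Put $s=\operatorname{Im}u$ and $s'=\operatorname{Im}u'$. The Gaussian integral of $k_1$ over the two real parts equals
$$
\frac{2}{\sqrt3\,\pi^2}\exp\Big[-\frac43(s^2+s'^2-ss')\Big].
$$
This is $1/\pi$ times the density of $(\xi_2-\xi_1,\xi_3-\xi_1)$, where the $\xi_i$ are independent centered Gaussians of variance $1/4$. Let $d_1,d_2$ be their consecutive gaps.

For values in $\{0,1\}$ we have $\Theta=\frac13\sum_if_i-\sum_{i<j}f_if_j+2f_1f_2f_3$. Its integral over $y$ is $w-(w-d_1)_+-(w-d_2)_++(w-d_1-d_2)_+$. Rearranging gives
$$
J(w)=\frac1\pi\big\langle(d_1+d_2-w)_+-(d_1-w)_+-(d_2-w)_+\big\rangle .
$$
This function is continuous and has Gaussian decay. Substituting $x=N^{-1/(2\tau)}\xi$ in (A13), dominated convergence yields
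$$
N^{-1/2+1/(2\tau)}\mu_3\to\int_0^\infty d\xi\,J\big(\sqrt8\,\xi^\tau\big).
$$
Finally,
$$
\int_0^\infty\big(d-\sqrt8\,\xi^\tau\big)_+\,d\xi=\frac\tau{\tau+1}\,8^{-1/(2\tau)}d^{1+1/\tau},
$$
which gives (11). The constant is positive because $d\mapsto d^{1+1/\tau}$ is strictly superadditive for $d>0$. ∎
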